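\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\title{A One-Square Proof of the Compatibility Bound\\ for Flow Matching on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A likelihood fitted for flow matching can imply the wrong velocity even at its population optimum.
Ng, Batzolis and Girolami bound this error in terms of a chi-squared divergence and the residual left by regressing the conditional velocity on the score.
We prove their bound, with the same hypotheses and constant, by expanding one scalar square.
The square replaces both the appeal to Cauchy--Schwarz and the supremum over directions in their argument, and it vanishes exactly when the bound is attained.
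We also prove that the bound is locally sharp, including for unbounded residuals.
The ingredients are classical; the simplification lies in the choice of square.
\end{abstract}

\section{Introduction}\label{sec:intro}

Flow matching learns a velocity field that carries a base distribution to the data, in Euclidean space \citep{lipman} or on a manifold \citep{chen}.
\Citet{eijkelboom} recast its training as the fitting of a likelihood.
That likelihood is usually misspecified, so one must ask how far the velocity it implies can be from the true one.

\Citet[Theorem~1]{ng} answer this with the bound $\|\delta\|_g^2\le\lambda\chi^2$.
Here $\delta$ is the flow error, $\chi^2$ is the divergence of the data posterior $p$ from the fitted model $q$, and $\lambda$ is the largest directional variance of a regression residual $r$.
Their proof expresses $\delta$ through $r$ and $h=\mathrm dp/\mathrm dq-1$.
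It then projects on an arbitrary unit vector, applies Cauchy--Schwarz, bounds a quadratic form, and takes a supremum to recover the norm.

We keep their expression for $\delta$, which we rederive, and replace the rest by
\[
0\le\E_q\bigl[(\lambda h-\langle\delta,r\rangle_g)^2\bigr]\le\lambda\bigl(\lambda\chi^2-\|\delta\|_g^2\bigr).
\]
The second inequality comes from multiplying out the square and using the definition of $\lambda$.
Table~\ref{tab:comparison} compares this with the other routes known to us.
This note provides:
\begin{itemize}
  \item A proof of the full bound that imports no integral or matrix inequality and optimizes over nothing (Theorem~\ref{thm:bound}). It is complete in the few lines of Appendix~\ref{app:bound}.
  \item The cases of equality, and a proof of the local sharpness that \citet{ng} state without proof (Proposition~\ref{prop:sharp}). The proof of the bound does not depend on these.
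\end{itemize}

\begin{table}[ht]
\centering
\small
\caption{Routes from the identity $\delta=\E_q[hr]$ to the bound. All use the definition of $\lambda$.
HCR stands for Hammersley--Chapman--Robbins; see Section~\ref{sec:related}.}\label{tab:comparison}
\begin{tabular}{lll}
\toprule
Route & Inequality imported & Passage to $\|\delta\|_g$ \\
\midrule
\citet{ng} & Cauchy--Schwarz in $L^2(q)$ & supremum over directions \\
Scalar HCR & HCR inequality & choice of direction \\
Matrix form & matrix Cauchy--Schwarz & comparison of operators \\
This note & none & appears as the cross term \\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}

\paragraph{Likelihood-based flow matching.}
Fix a time $t$ and a point $x$ of a finite-dimensional Riemannian manifold $(\mathcal M,g)$; we drop both from the notation.
A family $q^\theta$, with $\theta\in\mathbb R^m$, is fitted to the posterior $p$ of a variable $z$, such as the endpoint of a path through $x$.
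A measurable feature $\psi(z)\in T_x\mathcal M$ gives the conditional velocity.
Write $q=q^{\theta^*}$ for the fitted model and $s=\nabla_\theta\log q^\theta|_{\theta=\theta^*}$ for its score.
The \emph{flow error} is the true marginal velocity minus the one the model implies,
\[
\delta=\E_p[\psi]-\E_q[\psi].
\]

\paragraph{Hypotheses.}
Throughout, $\psi\in L^2(q;T_x\mathcal M)$, $s\in L^2(q;\mathbb R^m)$, and the score identity $\E_q[s]=0$ holds.
We call a probability measure $p$ \emph{admissible} if
\[
p\ll q,\qquad
\chi^2(p\|q)=\E_q[h^2]<\infty\ \text{ for }\ h=\frac{\mathrm dp}{\mathrm dq}-1,\qquad
\E_p[s]=0.
\]
The last condition is first-order optimality of $\theta^*$.
These are exactly the hypotheses of \citet[Theorem~1]{ng}.

\paragraph{The residual.}
Let the linear map $A$ and the vector $b$ minimize $\E_q\|\psi-As-b\|_g^2$, and put
\[
r=\psi-As-b,\qquad C=\E_q[r\otimes r],\qquad \lambda=\|C\|_{\mathrm{op},g}.
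\]
The minimum exists because it is a projection on a finite-dimensional subspace of $L^2$.
The operator $C$ is self-adjoint and positive semidefinite, so $\lambda$ is its largest eigenvalue and
\begin{equation}\label{eq:lambda}
\E_q\bigl[\langle w,r\rangle_g^2\bigr]=\langle w,Cw\rangle_g\le\lambda\|w\|_g^2
\qquad(w\in T_x\mathcal M).
\end{equation}

\section{Bounding the flow error}\label{sec:bound}

To prove a sharp inequality with one square, we need a square that vanishes whenever equality holds.
An example shows which one to take.

\subsection{A motivating example: equality on the flat torus}\label{sec:example}

On $\mathbb T^1$, take $(x,t)=(0,0)$ and endpoints $z\in[-\pi,\pi)$, so that $\psi(z)=z$.
Fit the family $q^\theta(z)\propto\exp(\theta\sin z)$.
At $\theta^*=0$ the model is uniform and $s=\sin z$.
From $\E_q[z\sin z]=1$ and $\E_q[\sin^2z]=\frac12$ we get
\[
r=z-2\sin z,\qquad \lambda=\frac{\pi^2}{3}-2.
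\]
Since $|r|\le\pi$ and $r$ is orthogonal to $1$ and $s$, the posterior $p=(1+\varepsilon r)q$ is admissible for $0<\varepsilon\le1/\pi$.
It has $\delta=\varepsilon\lambda$ and $\chi^2(p\|q)=\varepsilon^2\lambda$, hence $\delta^2=\lambda\chi^2(p\|q)$.

Eliminating $\varepsilon$ between $h=\varepsilon r$ and $\delta=\varepsilon\lambda$ leaves $\lambda h=\delta r$.
In any dimension, the natural quantity to square is therefore $\lambda h-\langle\delta,r\rangle_g$.

\subsection{The bound from one square}\label{sec:square}

\begin{theorem}[\citealp{ng}]\label{thm:bound}
In the setting of Section~\ref{sec:prelim}, every admissible $p$ satisfies
\begin{equation}\label{eq:bound}
\boxed{\;
\bigl\|\E_p[\psi]-\E_q[\psi]\bigr\|_g
\le\sqrt{\chi^2(p\|q)}\,\sqrt{\bigl\|\E_q[r\otimes r]\bigr\|_{\mathrm{op},g}}.
\;}
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:bound}.
\end{proof}

The square works because its three terms carry the three quantities in \eqref{eq:bound}.
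The term in $h^2$ gives the divergence.
The cross term gives $\|\delta\|_g^2$, since $\delta=\E_q[hr]$.
The last term is a directional variance of $r$, which \eqref{eq:lambda} bounds by half the size of the cross term.
No operator is inverted, so $C$ and the Fisher information may both be singular.

\subsection{Attaining the bound}\label{sec:sharp}

Equality forces the square to vanish, which tells us where to look for the worst posteriors.
Keeping $q$, $s$ and $\psi$ fixed, define the worst-case error
\[
W(\varepsilon)=\sup\bigl\{\|\E_p[\psi]-\E_q[\psi]\|_g:\ p\text{ admissible},\ \chi^2(p\|q)\le\varepsilon^2\bigr\}.
\]

\begin{proposition}\label{prop:sharp}
Suppose $\lambda>0$.
\begin{enumerate}
  \item[(i)] An admissible $p$ gives equality in \eqref{eq:bound} if and only if $\lambda h=\langle\delta,r\rangle_g$ holds $q$-almost everywhere.
  \item[(ii)] $W(\varepsilon)/\varepsilon\to\sqrt\lambda$ as $\varepsilon\downarrow0$.
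  If $r$ is essentially bounded, then $W(\varepsilon)=\varepsilon\sqrt\lambda$ for all small enough $\varepsilon>0$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

So the constant in \eqref{eq:bound} is optimal for each individual model.
In particular, the flow error vanishes for all admissible $p$ precisely when $\lambda=0$, that is, when $\psi$ is almost everywhere an affine function of the score.
This recovers the compatibility condition of \citet{ng} at $\theta^*$.

\section{Limitations}\label{sec:limitations}

The original proof is already short, so the saving is modest, and it comes from merging steps and not from a new principle.
A reader who takes Cauchy--Schwarz for granted can also shorten that proof, by applying it in the direction $\delta$ alone.
Our square does the work of that application and of the proof of Cauchy--Schwarz at once.
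Some such step is unavoidable, because Theorem~\ref{thm:bound} contains the Cauchy--Schwarz inequality in $\mathbb R^n$ as a special case (Appendix~\ref{app:cs}).

Sharpness is meant within the hypotheses of the theorem.
The posteriors we construct make $\theta^*$ stationary, but need not make it globally optimal when the loss is nonconvex.

\section{Related Work}\label{sec:related}

The closest work is \citet{ng}, to whom the theorem, the residual and the identity $\delta=\E_q[hr]$ are due.
We know of no later proof of their result.

Bounding a difference of scalar means by a variance and a chi-squared divergence goes back to \citet{hammersley} and \citet{chapman}.
\Citet{katsoulakis} discuss that inequality as a bound on model error, and \citet{tripathi} gives a matrix Cauchy--Schwarz inequality for random vectors.
Either inequality yields Theorem~\ref{thm:bound} once $\psi$ is replaced by $r$, but then the cited result does the work.

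Expanding a well-chosen square is the textbook proof of Cauchy--Schwarz, and pairing a vector with itself is the usual way to bound the norm of an adjoint.
The inequality $\E_q[(h-f)^2]\ge0$ is also the variational lower bound for $\chi^2$ \citep{nguyen}; see \citet[Lemma~3]{ohnishi}, and \citet[\S7.13 and Chapter~29]{polyanskiy} for its use in deriving HCR bounds.
In that language, our only addition is the explicit test function $f=\langle\delta,r\rangle_g/\lambda$, which gives the operator-norm bound directly.

\Citet{andrews} study worst-case bias under local misspecification that preserves given statistics.
Their result is an asymptotic counterpart of Proposition~\ref{prop:sharp}(ii).
The device we use for that part, truncating a perturbation and then restoring its moment constraints, is standard in semiparametric statistics \citep[see, for example,][]{bickel}.

\section{Conclusion}

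The compatibility bound follows from the nonnegativity of $(\lambda h-\langle\delta,r\rangle_g)^2$.
Expanding this square proves the bound at full strength, and setting it to zero identifies the posteriors on which an incompatible likelihood attains it.

\appendix
\section*{Appendix}

\paragraph{Organization of the appendix.}
Appendix~\ref{app:bound} is the entire proof of the main theorem.
Appendices~\ref{app:sharp} and~\ref{app:cs} support the further claims of Sections~\ref{sec:sharp} and~\ref{sec:limitations}.

\section{Proofs}

\subsection{The compatibility bound}\label{app:bound}

\noindent\textbf{Theorem~\ref{thm:bound}} (restated)\textbf{.}
\emph{Every admissible $p$ satisfies $\|\delta\|_g^2\le\lambda\,\chi^2(p\|q)$.}

\begin{proof}
The functions $h$, $\psi$, $s$ and $r$ lie in $L^2(q)$, so their pairwise products are integrable.
We have $\E_q[h]=0$ and $\E_q[hs]=\E_p[s]-\E_q[s]=0$, so
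\begin{equation}\label{eq:delta}
\delta=\E_q[h\psi]=\E_q[hr].
\end{equation}
If $\lambda=0$, then $r=0$ almost everywhere and $\delta=0$.
Otherwise, by \eqref{eq:delta} and then \eqref{eq:lambda},
\begin{equation}\label{eq:square}
\begin{aligned}
0\le\E_q\bigl[(\lambda h-\langle\delta,r\rangle_g)^2\bigr]
&=\lambda^2\chi^2(p\|q)-2\lambda\|\delta\|_g^2+\E_q\bigl[\langle\delta,r\rangle_g^2\bigr]\\
&\le\lambda^2\chi^2(p\|q)-\lambda\|\delta\|_g^2.
\end{aligned}
\end{equation}
Divide by $\lambda$.
\end{proof}

\subsection{Equality and local sharpness}\label{app:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(i) If $\|\delta\|_g^2=\lambda\chi^2(p\|q)$, the last line of \eqref{eq:square} is zero, so the square vanishes almost everywhere.
Conversely, multiply $\lambda h=\langle\delta,r\rangle_g$ by $h$ and integrate.
By \eqref{eq:delta}, this gives $\lambda\chi^2(p\|q)=\|\delta\|_g^2$.

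(ii) Theorem~\ref{thm:bound} gives $W(\varepsilon)\le\varepsilon\sqrt\lambda$.
For the lower bound, let $S\subset L^2(q)$ be the span of $1,s_1,\dots,s_m$.
Choose a unit vector $w$ with $Cw=\lambda w$ and put $f=\langle w,r\rangle_g/\sqrt\lambda$.
Then $\E_q[f^2]=1$, and $f\in S^\perp$ by the normal equations of the least-squares problem.

Let $k\in S^\perp$ be bounded with $\E_q[k^2]=1$.
For $0<\varepsilon\le1/\|k\|_\infty$, the measure $p=(1+\varepsilon k)q$ is nonnegative, has mass one, and satisfies $\E_p[s]=0$ and $\chi^2(p\|q)=\varepsilon^2$.
It is therefore admissible, and \eqref{eq:delta} gives
\begin{equation}\label{eq:lower}
W(\varepsilon)\ge\langle w,\delta\rangle_g=\varepsilon\sqrt\lambda\,\E_q[kf].
\end{equation}
If $r$ is essentially bounded, take $k=f$ and we are done.

In general, let $P$ be the orthogonal projection of $L^2(q)$ onto $S$.
As $L^\infty(q)$ is dense in $L^2(q)$, its image under $P$ is a dense subspace of the finite-dimensional space $S$, hence all of $S$.
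Choosing bounded preimages of a basis gives a linear map $R\colon S\to L^\infty(q)$ with $PR=\mathrm{id}_S$.
It is continuous because $S$ is finite-dimensional.
Put
\[
f_n=f\,\mathbf 1_{\{|f|\le n\}},\qquad k_n=f_n-RPf_n.
\]
Each $k_n$ is bounded and lies in $S^\perp$.
Since $f_n\to f$ in $L^2(q)$ and $Pf=0$, also $k_n\to f$ in $L^2(q)$.
For each large $n$, applying \eqref{eq:lower} to $k_n/\|k_n\|_2$ yields
\[
\liminf_{\varepsilon\downarrow0}\frac{W(\varepsilon)}{\varepsilon}\ge\sqrt\lambda\,\frac{\E_q[k_nf]}{\|k_n\|_2}.
\]
The right-hand side tends to $\sqrt\lambda$ as $n\to\infty$.
\end{proof}

\subsection{Cauchy--Schwarz as a special case}\label{app:cs}

Let $u,v\in\mathbb R^n$.
On triples $z=(i,\sigma,\tau)\in\{1,\dots,n\}\times\{\pm1\}^2$, take $q^\theta(z)\propto\exp(\theta\tau)$ and $\theta^*=0$, so that $q$ is uniform and $s=\tau$.
The scalar feature $\psi=\sigma v_i$ is orthogonal to $1$ and $s$, so $r=\psi$.
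For small $\varepsilon>0$, the posterior $p=(1+\varepsilon\sigma u_i)q$ is admissible, with
\[
\delta=\frac\varepsilon n\sum_i u_iv_i,\qquad
\chi^2(p\|q)=\frac{\varepsilon^2}{n}\sum_i u_i^2,\qquad
\lambda=\frac1n\sum_i v_i^2.
\]
Theorem~\ref{thm:bound} then reads $(\sum_iu_iv_i)^2\le(\sum_iu_i^2)(\sum_iv_i^2)$.

\end{document}
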